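\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\type}{\operatorname{type}}

\begin{document}
\title{Learning an Equilibrium of an Episodic Mean Field Game is as Hard as Learning the Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an action coupled mean field game, the transitions of each agent depend on the distribution of the actions of the others. Agarwal, Aggarwal, Ghosh and Tiwari proposed learning a mean-field equilibrium (MFE) of such a game over episodes, and left the rate of convergence open. This paper determines the best rate that any algorithm can have. Suppose that there are $d+1$ actions, that an episode has $\tau$ steps with $(\tau-1)d\ge2$, and that the transitions have smoothness $\beta\ge1$ in the action distribution. We show that, up to logarithmic factors, $\epsilon^{-(2+d/\beta)}$ samples are necessary and sufficient to find an $\epsilon$-MFE. This is the cost of estimating the transitions at every action distribution, although an equilibrium visits only $\tau$ of them. The lower bound holds with a fixed number of states, with arbitrarily weak coupling, and for a learner that knows the prior. In particular, the cumulative equilibrium gap cannot have the square-root growth of single-agent regret.
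\end{abstract}

\section{Introduction}
Many systems consist of a large population of agents, each of which feels the others only through what they do in aggregate. The safety of a computer depends on the fraction of machines that are protected, and the price of electricity depends on the fraction of households that draw power. Action coupled mean field games \cite{adlakha} model such systems. When the dynamics are unknown, an equilibrium has to be learned from observed transitions, and it is natural to ask how many observations are needed.

Agarwal, Aggarwal, Ghosh and Tiwari \cite{source} consider this problem in an episodic setting with oblivious strategies. They propose a posterior sampling algorithm and argue that it converges to a mean-field equilibrium (MFE). They choose posterior sampling in the hope of extending its single-agent regret bounds \cite{osband}, which grow as $\sqrt K$ in the number $K$ of episodes, and they close by asking for a rate of convergence.

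In this paper, we find the limit on any such rate. With $d+1$ actions, the unknown kernel is a function on a $d$-dimensional simplex. If it is Lipschitz, one can divide the simplex into $\epsilon^{-d}$ cells, take about $\epsilon^{-2}$ samples in each, and solve the estimated game. This looks wasteful, because an equilibrium visits only one cell per step. Moreover, fixed points can usually be located without looking everywhere. Bisection finds a Brouwer fixed point after inspecting $O(\epsilon^{1-d})$ cells for $d\ge2$ \cite{hpv,chendeng}, and $O(\log(1/\epsilon))$ cells for $d=1$. We show that this saving disappears in episodes of three steps, and already in episodes of two steps if there are at least three actions. For example, Lipschitz games with two actions and three steps need about $\epsilon^{-3}$ samples.

Unlike most finite-sample work on mean field games, we do not assume contraction \cite{guo} or complementarities \cite{lee}. Without such structure, the closest results are the upper bounds of \cite{hyh,hhk} for games coupled through the state distribution. Huang, He and Krause \cite{hhk} learn an $\epsilon$-equilibrium from $\tilde O(\epsilon^{-2}\log^3|\mathcal M|)$ episodes, for fixed state space, action space and horizon, when the model lies in a class $\mathcal M$. They observe that for Lipschitz models $\log|\mathcal M|$ can be as large as the number of cells. Their lower bound concerns the socially optimal policy, and so leaves open whether this cost must be paid for an equilibrium. The hardness results of \cite{yardim} concern computation and finite-population approximation.

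Known fixed point lower bounds \cite{hpv,chendeng,chenteng} do not give our result. In the action distribution of one step they force only $\epsilon^{1-d}$ cells to be inspected. They do not apply directly to the whole sequence of action distributions either, since each transition sees only one term of the sequence. Our proof hides the end of a flow in a de Bruijn graph with about one vertex per cell. The main difficulty is to make payoffs that are sums over the steps follow the long edges of this graph. We borrow several ideas. The symmetry argument in Lemma \ref{lem:flow} comes from critical block sensitivity \cite{hn,gp}, with which G\"o\"os and Rubinstein \cite{gr} showed that approximating a Nash equilibrium of an $N\times N$ game takes $N^{2-o(1)}$ queries. Splitting a de Bruijn graph into monotone maps is familiar from queue layouts \cite{hr}. Turning paths into vector fields goes back to \cite{hpv}, and in topology to the Pontryagin--Thom construction.

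The key contribution of the paper is a lower bound which matches, up to logarithmic factors, the cost of estimating the entire kernel, for every smoothness $\beta\ge1$. To our knowledge, no such bound was known for episodic games of fixed size. We do not use the convergence claim of \cite{source}.

\section{Background}
\subsection{Stochastic Game}
An action coupled game is a tuple $\{\mathcal S,\mathcal A,p,r,\tau,\rho,\gamma\}$. The state set $\mathcal S$ is finite, the action set is $\mathcal A=\{0,\dots,d\}$, and $\mathcal A(s)\subseteq\mathcal A$ is the nonempty set of actions feasible in state $s$. We regard the set $\Delta$ of action distributions as a subset of $\R^d$ by dropping the coordinate of action $0$. An episode has $\tau$ steps, and each agent starts in a state drawn from $\rho$. Suppose that an agent in state $s$ takes action $a$ while the actions of the others have distribution $\alpha$. It then moves to $s'\sim p(\cdot|s,a,\alpha)$, independently of the others, and receives $r(s,a,s')\in[0,1]$. The discount factor is $\gamma\in(0,1]$.

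Fix $\beta\ge1$ and $\lambda>0$, and let $k=\lceil\beta\rceil-1$. The game is \emph{$(\beta,\lambda)$-smooth} if every function $\alpha\mapsto p(s'|s,a,\alpha)$ has its derivatives of orders $1,\dots,k$ bounded by $\lambda$, and its derivatives of order $k$ are $(\beta-k)$-H\"older with constant $\lambda$. For $\beta=1$, this says that $p$ is $\lambda$-Lipschitz in $\alpha$.

\subsection{Problem Formulation}
An oblivious strategy $\pi$ gives a distribution $\pi(\cdot|s,j)$ on $\mathcal A(s)$ for each state $s$ and step $j$. We allow randomization because deterministic equilibria need not exist. If the whole population uses $\pi$, its state and action distributions satisfy $f_1=\rho$ and
\begin{align*}
\alpha_j(a)=\sum_s f_j(s)\pi(a|s,j),\qquad f_{j+1}(s')=\sum_{s,a}f_j(s)\pi(a|s,j)p(s'|s,a,\alpha_j).
\end{align*}
Write $\alpha^\pi=(\alpha_1,\dots,\alpha_\tau)$. Let $V(\pi'|\alpha^\pi)=\mathbf E\sum_{j=1}^\tau\gamma^{j-1}r(s_j,a_j,s_{j+1})$ be the value of an agent who uses $\pi'$ against this sequence.

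\begin{definition}
The gap of $\pi$ is $\Gap(\pi)=\max_{\pi'}V(\pi'|\alpha^\pi)-V(\pi|\alpha^\pi)$. The strategy $\pi$ is an $\epsilon$-MFE if $\Gap(\pi)\le\epsilon$.
\end{definition}

A $0$-MFE exists whenever $p$ is continuous. Indeed, Kakutani's theorem applies to the map that sends $\pi$ to the set of strategies supported on the maximizers of the optimal $Q$-function against $\alpha^\pi$.

The learner knows everything except $p$. To take a \emph{sample}, it chooses any $(s,a,\alpha)$ and observes a draw from $p(\cdot|s,a,\alpha)$. It may be adaptive and randomized. Such a learner can simulate $K$ episodes of any algorithm run by $n$ agents with $nK\tau$ samples.

\begin{definition}
The sample complexity $N(\epsilon)$ is the least number of samples with which some learner outputs an $\epsilon$-MFE, with probability at least $2/3$, in every $(\beta,\lambda)$-smooth game with at most $S$ states.
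\end{definition}

Throughout, $\|\cdot\|$ is the maximum norm, $\one$ is the all-ones vector, and $e_i$ is a coordinate vector. The positive constants $c$ and $C$ depend only on $d,\tau,\beta,\lambda,\gamma,S$, and may change from line to line.

\section{Baseline Algorithm}
The upper bound is attained by Algorithm \ref{alg}, which makes no attempt to guess where the equilibrium lies. It estimates the kernel uniformly on $\Delta$, at the classical nonparametric rate \cite{stone}, and then solves the estimated game. The method is standard. We include it because the next section shows that no other method is substantially better.

\begin{algorithm}[htbp]
\caption{Estimate the Whole Kernel}\label{alg}
\begin{algorithmic}[1]
\State Triangulate $\Delta$ into $O(\epsilon^{-d/\beta})$ simplices of diameter $O(\epsilon^{1/\beta})$.
\State At each Lagrange node of degree $\lceil\beta\rceil$, take $C\epsilon^{-2}\log(1/\epsilon)$ samples for each $(s,a)$.
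\State Interpolate the empirical frequencies by polynomials of degree $\lceil\beta\rceil$ on each simplex.
\State Project the values onto the distributions on $\mathcal S$ to obtain a continuous kernel $\hat p$.
\State \textbf{Return} a $0$-MFE of the game with kernel $\hat p$.
\end{algorithmic}
\end{algorithm}

\section{Sample Complexity Result}
In this section, we show that Algorithm \ref{alg} is optimal up to logarithmic factors.

\begin{theorem}\label{thm}
Let $(\tau-1)d\ge2$. There is $S_0=S_0(d,\tau)$ such that for all $S\ge S_0$, $\beta\ge1$, $\lambda>0$, $\gamma\in(0,1]$, and all sufficiently small $\epsilon$,
\begin{align}\label{eq:main}
\frac{c\,\epsilon^{-(2+d/\beta)}}{\log^{d+1}(1/\epsilon)}\le N(\epsilon)\le C\epsilon^{-(2+d/\beta)}\log(1/\epsilon).
\end{align}
Moreover, for each such $\epsilon$ there is a prior on these games under which every learner whose number of samples is at most the left side of \eqref{eq:main} outputs an $\epsilon$-MFE with probability less than $2/3$.
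\end{theorem}

\begin{cor}\label{cor}
Under the same assumptions, let $n$ agents play $K$ episodes, with $nK$ sufficiently large. There is a prior such that, for every algorithm and all strategies $\pi_1,\dots,\pi_K$ computed from the pooled observations,
\begin{align*}
\mathbf E\Gap(\pi_k)\ge c\big(nK\log^{d+1}(nK)\big)^{-\beta/(2\beta+d)}\quad\text{for every }k\le K.
\end{align*}
\end{cor}

The corollary follows by choosing $\epsilon$ so that the left side of \eqref{eq:main} is $nK\tau$. For fixed $n$, the cumulative gap is thus at least $K^{(\beta+d)/(2\beta+d)}$ up to logarithms, which is $K^{|\mathcal A|/(|\mathcal A|+1)}$ for Lipschitz games. This applies to posterior sampling even when its prior is correct.

Some condition on the horizon is needed. If $\tau=d=\beta=1$, let $b(\alpha)$ be the mass that takes action $1$ under an estimated best response to $\alpha$. Binary search finds adjacent points of an $\epsilon$-grid between which $b(\alpha)-\alpha$ changes sign, and a mixture of the two responses is an $O(\epsilon)$-MFE. This uses only $\epsilon^{-2}$ samples up to logarithms.

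We now prove Theorem \ref{thm}. The upper bound is in Section \ref{sec:upper}. For the lower bound, we first show that the sink of a random flow is hard to find from noisy observations (Section \ref{sec:flow}). We draw this flow in a grid of dimension $D=\tau d$ (Section \ref{sec:layout}), and turn it into a vector field that can vanish only at the sink (Section \ref{sec:field}). The central step replaces this field by one built from a fixed number of scores, each a sum over the $\tau$ steps (Section \ref{sec:scores}). Finally, we make these scores the payoffs of a game (Section \ref{sec:game}).

\subsection{Algorithm \ref{alg} Returns an Approximate MFE}\label{sec:upper}
\begin{lem}
With probability at least $2/3$, Algorithm \ref{alg} returns a $C\epsilon$-MFE.
\end{lem}
\begin{proof}
By Hoeffding's inequality and a union bound, all empirical frequencies are within $\epsilon$ of their means with probability at least $2/3$. Lagrange interpolation reproduces Taylor polynomials, and its operator norm is the same on all simplices. Hence $\|\hat p-p\|\le C\epsilon$ everywhere on $\Delta$.

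Let $\pi$ be the output. Since $p$ is Lipschitz, induction on $j$ shows that the distributions $f_j,\alpha_j$ generated by $\pi$ under $p$ and under $\hat p$ differ by at most $C\epsilon$. The transition probabilities faced by a deviating agent therefore differ by at most $C\epsilon$ in the two games, and so does the value of each $\pi'$. The gap of $\pi$ is zero under $\hat p$, so it is at most $C\epsilon$ under $p$.
\end{proof}
Rescaling $\epsilon$ gives the upper bound in \eqref{eq:main}.

\subsection{The Sink of a Random Flow is Hard to Find}\label{sec:flow}
Let $\ell$ be a large integer, and put $m=2^\ell$ and $M=200d\ell$. The de Bruijn graph has vertex set $U=\{0,\dots,m-1\}^d$. For each $u\in U$ and $b\in\{0,1\}^d$, it has an edge from $u$ to $\lfloor(u+mb)/2\rfloor$. Let $\mathcal E$ be the set of edges. A vector $\phi\in\Z^{\mathcal E}$ is an \emph{admissible flow with sink $v$} if $\|\phi\|\le M$ and its net outflow at each $u$ is $1_{u=0}-1_{u=v}$.

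An \emph{$\eta$-query} has a known set of at most $C$ edges and a known interval of length at most $C\eta$ inside $[1/4,3/4]$. Its answer is a fresh coin whose bias lies in this interval and is a known function of the values of $\phi$ on these edges.

\begin{lem}\label{lem:flow}
There is a prior on admissible flows under which every algorithm making at most $c\,m^d/(\ell\eta^2)$ $\eta$-queries names the sink with probability less than $2/3$.
\end{lem}
\begin{proof}
An edge deletes the lowest bit of each coordinate and inserts a highest bit. Thus there is exactly one walk of length $\ell$ from $u$ to $v$. If $u$ and $v$ are independent and uniform, each edge of this walk is uniform on $\mathcal E$. Let $\Pi_{uv}\in\{0,1\}^{\mathcal E}$ be the path obtained by erasing its loops.

Let $\mathcal L\subset\Z^{\mathcal E}$ be the lattice of circulations. Draw $Z\in\mathcal L$ with probability proportional to $\exp(-\|Z\|_2^2/(2\varsigma^2))$, where $\varsigma=100\sqrt\ell$. By Poisson summation, $\sum_{z\in\mathcal L}\exp(-\|z-x\|_2^2/(2\varsigma^2))$ is largest at $x=0$ (see \cite{ban}). Completing the square gives $\mathbf E\exp(tZ_e)\le\exp(t^2\varsigma^2/2)$ for every edge $e$. Therefore
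\begin{align}\label{eq:tail}
\Pr(\|Z\|\ge M)\le2\cdot2^{d(\ell+1)}\exp(-2d^2\ell)=o(1).
\end{align}
Also $\mathbf EZ=0$. So for $z\in\mathcal L$, the relative entropy of $Z+z$ with respect to $Z$ is $\|z\|_2^2/(2\varsigma^2)$. By Pinsker's inequality, their total variation distance is at most $\|z\|_2/(2\varsigma)$.

Draw $v,v',w$ uniformly from $U$, independently of each other and of $Z$, and let
\begin{align*}
\phi=Z+\Pi_{0v},\qquad \psi=Z+\Pi_{0v}+\Pi_{wv'},\qquad\psi'=Z+\Pi_{0v'}+\Pi_{wv}.
\end{align*}
The prior is the law of $\phi$ given $\|\phi\|\le M$. Extend the bias of each query to all integer values on its edges, keeping it in its interval. An algorithm can then be run on any integer vector. Write $A(\cdot)$ for its output, and suppose that it succeeds with probability at least $2/3$ under the prior, using $N$ queries. By \eqref{eq:tail}, $\Pr(A(\phi)=v)\ge2/3-o(1)$.

Fix $Z,v,v',w$. By the chain rule, the relative entropy of the transcript on $\phi$ with respect to the transcript on $\psi$ is at most $C\eta^2$ times the expected number of queries, in the run on $\phi$, whose edges meet $\Pi_{wv'}$. That run does not depend on $(w,v')$. Averaging over $(w,v')$ therefore bounds the relative entropy by $C\eta^2N\ell/|\mathcal E|$. If $c$ is small, Pinsker's and Jensen's inequalities give
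\begin{align*}
\Pr(A(\psi)=v)\ge2/3-1/50-o(1).
\end{align*}
By symmetry, the same bound holds for $\Pr(A(\psi')=v')$. Given $(v,v',w)$, the difference $\psi-\psi'$ is a fixed circulation of Euclidean norm at most $4\sqrt\ell$, so the laws of $\psi$ and $\psi'$ are within $1/50$. Hence
\begin{align*}
\Pr(A(\psi)=v)+\Pr(A(\psi)=v')\ge4/3-3/50-o(1).
\end{align*}
The left side is at most $1+\Pr(v=v')=1+o(1)$, which is a contradiction.
\end{proof}

\subsection{The Flow has a Local Layout in a Grid}\label{sec:layout}
Let $L=Mm+1$. Tile the box $[0,L]^D$ by the unit cubes $(x^1,\dots,x^\tau)+[0,1]^D$, with $x^j\in\{0,\dots,L-1\}^d$. The cube at the origin is the \emph{corner cube}. A \emph{grid flow} sends an integer flux across each face shared by two cubes, and no flux across the boundary of the box. The \emph{pattern} of a cube is the vector of its $2D$ outflows. It is \emph{balanced} if they sum to zero.

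We use a family $\mathcal T$ of six maps from $\Z$ to $\Z$. Two of them are $x\mapsto x$ and $x\mapsto x+1$. The others are indexed by $b,b'\in\{0,1\}$, and are defined by
\begin{align*}
T(1+Mu+i)=1+M\lfloor(u+mb)/2\rfloor+i\qquad(u\equiv b'\bmod2,\ 0\le i<M),
\end{align*}
with $T(x)=T(x-1)$ at all remaining $x$. The increment $T(x)-T(x-1)$ is $1$ at the displayed points. Thus all six maps have increments in $\{0,1\}$. We extend them linearly between integers.

\begin{lem}\label{lem:layout}
Each admissible flow $\phi$ determines a grid flow, and a map $\type$ from $\{0,\dots,L\}^d$ to a finite set depending only on $d$, with the following properties.
\begin{itemize}
\item[(a)] The fluxes are bounded in terms of $d$. The corner cube sends one unit through a fixed face and nothing through its other faces. All other cubes are balanced except one, the \emph{sink cube}. This cube depends only on the sink of $\phi$, and distinct sinks give disjoint cubes.
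\item[(b)] The type of $x$ depends on $\phi$ only through at most $2^{d+1}$ edges determined by $x$. For each $i\le d$ and $T,T'\in\mathcal T$, it records $x_i\bmod3$, whether $x_i=0$, whether $x_i=L$, the increments of $T$ on both sides of $x_i$, and $T(x_i)-T'(x_i)$ truncated to $[-3,3]$.
\item[(c)] The pattern of the cube at $(x^1,\dots,x^\tau)$ is a function of the types of $x^1,\dots,x^\tau$ and of the signs of $x^2_i-T(x^1_i)$, for $i\le d$ and $T\in\mathcal T$. This function does not depend on $\ell$ or $\phi$.
\end{itemize}
\end{lem}
\begin{proof}
We first spread the flow out so that it is bounded. Replace $u\in U$ by the $M$ points $P(u,k)=\one+Mu+ke_1$, for $0\le k<M$. For $0\le k\le M$, let $\phi_k=\lfloor k\phi/M\rfloor$, and let $o_k(u)$ be the net outflow of $\phi_k$ at $u$. Then $|o_k(u)|\le2^d+1$. Create the following arcs.
\begin{itemize}
\item For each edge $e$ from $u$ to $u'$ and each $k<M$, an arc $P(u,k)\to P(u',k)$ carries $\phi_{k+1}(e)-\phi_k(e)\in\{-1,0,1\}$.
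\item For each $u$ and $1\le k<M$, an arc $P(u,k-1)\to P(u,k)$ carries $1_{u=0}-o_k(u)$.
\item An arc $0\to P(0,0)=\one$ carries one unit.
\end{itemize}
The arcs of the first kind have net outflow $o_{k+1}(u)-o_k(u)$ at $P(u,k)$. Since $o_0=0$ and $o_M(u)=1_{u=0}-1_{u=v}$, the arcs together form a unit flow from $0$ to $P(v,M-1)$, where $v$ is the sink.

For every arc $P\to P'$, there are $T_1,\dots,T_d\in\mathcal T$ such that
\begin{align}\label{eq:arc}
T_i(P_i-1)<T_i(P_i)=P'_i\qquad(i\le d).
\end{align}
Label the arc by the names of these maps and by the flow that it carries. Let $\type(x)$ consist of the labels of the arcs leaving $x$, the labels of the arcs entering $x$, and the data listed in (b). At most $2^d+1$ arcs leave a point and at most $2^d+1$ enter it. The flows on the arcs at $P(u,k)$ depend only on the edges at $u$. This proves (b).

Place the point $P$ in the cube at $(P,P,0,\dots,0)$. Omitting the zero blocks, route an arc $P\to P'$ in two legs, from $(P,P)$ to $(P,P')$ and then to $(P',P')$. Each leg adjusts the coordinates $1,\dots,d$ in order, each monotonically. The grid flow is the sum of these routes, weighted by the flows on the arcs. The cube at $(x,y)$ is met only by first legs of arcs leaving $x$ and second legs of arcs entering $y$. This proves (a).

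The faces of this cube crossed by such a first leg are determined by the signs of $y_i-x_i$ and $y_i-T_i(x_i)$. For the second leg of an arc $P\to y$, they are determined by the signs of $y_i-x_i$ and $x_i-P_i$. If $T_i(x_i)\ne y_i$, then $x_i-P_i$ has the sign of $T_i(x_i)-y_i$. If $T_i(x_i)=y_i$, then \eqref{eq:arc} gives $x_i\ge P_i$, with equality exactly when $T_i(x_i-1)<T_i(x_i)$. Finally, the types show whether the blocks $x^3,\dots,x^\tau$ vanish. This proves (c).
\end{proof}

\subsection{A Grid Flow Gives a Field that Vanishes Only at the Sink}\label{sec:field}
We identify $\R^D$ with $\R^{D-2}\times\mathbb C$, noting that $D\ge3$. The point of the next lemma is that the flow affects only the last two real components of the field. From now on, \emph{fixed} means depending only on $d$ and $\tau$.

We use two standard facts \cite[Chapters 5 and 8]{hirsch}. By Hopf's theorem, a continuous map of degree zero from the boundary of a $D$-cube to $\R^D\setminus\{0\}$ extends to the cube without zeros. By the disc theorem, given two lists of equally many disjoint, smoothly parametrized, positively oriented full-dimensional discs in a sphere of dimension at least two, some homeomorphism of the sphere carries one list to the other and respects the parametrizations.

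\begin{lem}\label{lem:field}
There are a fixed $c_0>0$ and a fixed invertible matrix $W$ such that each grid flow of Lemma \ref{lem:layout} has a continuous field $G=(\kappa,\zeta):[0,L]^D\to\R^{D-2}\times\mathbb C$ with the following properties.
\begin{itemize}
\item[(a)] On the corner cube, $G$ is a fixed map. On every other cube, $G$ is a fixed function of the pattern and of the position within the cube, and $\kappa(X)$ is a fixed function of $X\bmod1$. On the boundary of the box, outside the corner cube, $\zeta=1$.
\item[(b)] $\|G\|\ge c_0$ outside the sink cube.
\item[(c)] At every boundary point $X$ of the box, there is an index $i$ such that either $X_i=0$ and $(WG(X))_i\ge1/2$, or $X_i>0$ and $(WG(X))_i\le-1/2$.
\end{itemize}
\end{lem}
\begin{proof}
\emph{A model cube.} Let $\Omega=[0,1]^2\times[-2,2]^{D-2}$, with coordinates $(\omega,w)$. For each face $f$ of the unit cube choose a closed interval $I_f\subset(0,1)$, so that the intervals are disjoint and of equal length. Let $q_f$ be $0$ to the left of $I_f$, $1$ to its right, and linear on it. Let $\chi(\omega)$ be the distance from $\omega$ to the set obtained from $\partial[0,1]^2$ by deleting the relative interiors of the segments $I_f\times\{0\}$. Let $\mu(w)=\max(0,1-\|w\|)$, and let $g$ be an integer to be chosen below. For a balanced pattern $\nu$, put
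\begin{align*}
\kappa=\chi(\omega)\mu(w)w,\qquad
\zeta=1+\mu(w)\big(e^{2\pi\mathrm i\vartheta(\omega)}-1\big),\qquad
\vartheta(\omega)=g(1-\omega_2)\sum_f\nu_fq_f(\omega_1).
\end{align*}
Balance implies that $\vartheta$ is an integer wherever $\chi=0$. If $\zeta=0$, then $e^{2\pi\mathrm i\vartheta}=-1$ and $\mu(w)=1/2$, so $\kappa\ne0$. Thus $(\kappa,\zeta)$ has no zero.

On $\partial\Omega$, this map equals $(0,1)$ except on the \emph{patches} $I_f\times\{0\}\times[-1,1]^{D-2}$. Parametrize patch $f$ by $(q,w)$, where $q=q_f(\omega_1)$. On it,
\begin{align}\label{eq:patch}
\kappa=|I_f|\min(q,1-q)\mu(w)w,\qquad\zeta=1+\mu(w)\big(e^{2\pi\mathrm ig\nu_fq}-1\big).
\end{align}
For an unbalanced pattern, keep the same $\kappa$. Let $\zeta$ be a fixed continuous function that is given by \eqref{eq:patch} on the patches and equals $1$ on the rest of $\partial\Omega$.

\emph{Gluing.} In the interior of the face $X_i=1$ of the unit cube, take a small box with a positively oriented affine parametrization $\iota_i(q,w)$. On the opposite face use $\iota_i(1-q,w)-e_i$. This is also positively oriented, since the translation and the reflection both reverse the boundary orientation. The patches of $\Omega$ share one orientation, which we call positive.

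Identify both boundaries with a sphere by radial projection, and enlarge the boxes and patches slightly to smooth discs. The disc theorem gives a homeomorphism $\partial\Omega\to\partial[0,1]^D$ that takes patch $f$ to the box on face $f$ and respects the parameters. Extend it radially, and use it to transfer the maps above to every cube other than the corner cube. Formula \eqref{eq:patch} is unchanged by $(q,\nu_f)\mapsto(1-q,-\nu_f)$. Hence adjacent cubes agree on their common face, and $\kappa$ is periodic.

\emph{The boundary.} Choose an invertible $W$ with $W(0,1)=-\one$ and $\|W(\kappa,0)\|\le1/2$ for all the values of $\kappa$ above. A face without flux has $\zeta=1$, so every coordinate of $WG$ is at most $-1/2$ on it. This gives (c) outside the corner cube. On the faces of the corner cube that lie in the boundary of the box, define $G$ by
\begin{align*}
(WG(X))_i=-1+4\max\big\{0,\min(1-\|X\|,\,1/2-X_i)\big\}.
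\end{align*}
This gives $G=(0,1)$ when $\|X\|=1$, as continuity requires. If $\|X\|\le1/2$, an index with $X_i=0$ has $(WG)_i=1$. Otherwise, an index with $X_i=\|X\|$ has $(WG)_i=-1$. This completes (c).

\emph{The corner cube.} The field is now defined and nonzero on the boundary of the corner cube. Its degree there is the sum of a contribution from the outer faces, which does not depend on $g$, and contributions from the patches on the inner faces. To find the latter, count preimages of the ray $\{\kappa=0,\ \zeta<0\}$. A patch without flux has none. The patch with unit flux has $|g|$, at $w=0$ and $e^{2\pi\mathrm igq}=-1$. Near each of them, the components of $(\kappa,\operatorname{Im}\zeta)$ are positive multiples of those of $(w,\sin2\pi gq)$. This patch therefore contributes $\pm g$, with a sign that does not depend on $g$.

Choose $g$ so that the total degree is zero, and extend $G$ to the corner cube by Hopf's theorem. Property (a) holds by construction. Only finitely many maps are used outside the sink cube, and none has a zero, which gives (b).
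\end{proof}

\subsection{Scores that Add over the Steps Suffice}\label{sec:scores}
The field $G$ depends jointly on the types and on comparisons between the first two blocks, whereas a transition sees only one block. We now remove this joint dependence. The idea is to use $d$ components of the field to force the known function $\kappa$ to agree with the outcome of the comparisons. The last two components can then read that outcome from $\kappa$. This needs $D-2\ge d$, which is the hypothesis of Theorem \ref{thm}.

Let $\sigma(u)=\max(-1,\min(1,u))$. Fix a smooth nondecreasing function $\Psi$ that is $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. For $z=(z^1,\dots,z^\tau)\in\R^D$, define $X(z)\in[0,L]^D$ by $X_i(z)=\sum_{k=0}^{L-1}\Psi(Lz_i-k)$. Then $X_i=0$ if $z_i\le0$, and $X_i=L$ if $z_i\ge1$.

\begin{lem}\label{lem:scores}
There are fixed vectors $v_1,\dots,v_R\in\R^D$ such that each admissible flow $\phi$ has smooth functions $H_{k,j}:\R^d\to\R$, for $k\le R$ and $j\le\tau$, with the following properties.
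\begin{itemize}
\item[(a)] Let $H_k(z)=\sum_jH_{k,j}(z^j)$. If $\|z-\sum_kv_k\sigma(H_k(z))\|\le1/2$, then $X(z)$ lies in the sink cube.
\item[(b)] $|H_{k,j}|\le CL$, and for $1\le i\le\lceil\beta\rceil$ its derivatives of order $i$ are bounded by $CL^i$.
\item[(c)] For each $(k,j)$, either $H_{k,j}$ does not depend on $\phi$, or it is bounded by $C$ and its value at each point depends on $\phi$ through at most $C$ edges determined by that point.
\end{itemize}
\end{lem}
\begin{proof}
For $X=(X^1,\dots,X^\tau)$ in the box, define $\xi(X)=(\xi^1,\dots,\xi^\tau)$ and $t(X)\in\R^{D-2}$ by
\begin{align*}
\xi^j=\sum_{x\in\{0,\dots,L\}^d}e_{\type(x)}\prod_{i=1}^d\max(0,1-|X^j_i-x_i|),\qquad
t_i=\delta\sum_{T\in\mathcal T}\sigma\big(X^2_i-T(X^1_i)\big)\quad(i\le d),
\end{align*}
with $t_i=0$ for $i>d$. Each $\xi^j$ is a probability vector on the fixed set of types. The constant $\delta>0$ is fixed so that $\|t\|\le c_0/4$ and $\|W(t,0)\|\le1/4$. In Steps 1--3, ``determines'' means by a rule that is the same for all $\ell$ and $\phi$.

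\emph{Step 1: $\xi$ determines $\kappa$, whether $X$ is a boundary point, and the value of $\zeta$ if it is.} Let $x^j=\lfloor X^j\rfloor$. The points with positive weight in $\xi^j$ include $x^j$, and they have distinct residues modulo $3$. In coordinate $i$, the residues that occur are that of $x^j_i$ and possibly that of $x^j_i+1$. The latter has total weight $X^j_i-x^j_i$. Thus $\xi^j$ determines $\type(x^j)$ and the offset $X^j-x^j$. The claim follows from Lemma \ref{lem:layout}(b) and Lemma \ref{lem:field}(a).

\emph{Step 2: $(\xi,t)$ determines $\zeta$.} By Step 1, we may assume that $X$ is an interior point. Fix $i\le d$, and let $w_T=X^2_i-T(X^1_i)$. The type of $x^1$ and the offset determine all differences $w_T-w_{T'}$, truncated to $[-2,2]$.

We claim that these, together with $\sum_T\sigma(w_T)$, determine each $\sigma(w_T)$. Otherwise, two families $w,w'$ with the same data would have $\sigma(w_T)>\sigma(w'_T)$ and $\sigma(w_{T'})<\sigma(w'_{T'})$ for some $T,T'$. Then $w_T-w_{T'}$ exceeds both $-2$ and $w'_T-w'_{T'}$, while $w'_T-w'_{T'}<2$. So the truncated differences are unequal, a contradiction.

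Next, $w_T$ differs from the integer $x^2_i-T(x^1_i)$ by a number in $(-1,1)$ that is determined by $\xi$. If $\sigma(w_T)=\pm1$, this integer has the same sign as $\sigma(w_T)$. Otherwise it can be computed exactly. By Lemma \ref{lem:layout}(c), the pattern of the cube is determined, and hence so is $\zeta(X)$.

\emph{Step 3: the rules are continuous.} As a function of the position within a closed cube, $(\xi,t,G)$ is determined by the types at the vertices, the pattern, and the numbers $x^2_i-T(x^1_i)$ truncated to $[-2,2]$. Thus only finitely many such functions occur as $\ell$, $\phi$ and the cube vary.

Consider the set of all triples $(\xi(X),t(X),\zeta(X))$, together with all triples $(\xi(X),\kappa(X),\zeta(X))$ for boundary points $X$. It is a finite union of compact sets. By Steps 1 and 2, it is the graph of a function of its first two entries. A function with a compact graph is continuous, and Tietze's theorem extends it to the whole Euclidean space. The same argument applies to the pairs $(\xi(X),\kappa(X))$. We obtain fixed continuous maps $\Gamma_1,\Gamma_2$ such that
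\begin{align*}
\kappa=\Gamma_1(\xi)\ \text{ and }\ \zeta=\Gamma_2(\xi,t)\ \text{ everywhere},\qquad\zeta=\Gamma_2(\xi,\kappa)\ \text{ on the boundary}.
\end{align*}

\emph{Step 4: separating $\xi$ from $t$.} Define
\begin{align*}
\Phi(\xi)=\big(\Gamma_1(\xi),\Gamma_2(\xi,\Gamma_1(\xi))\big),\qquad F(X)=\Phi(\xi(X))-(t(X),0)=\big(\kappa-t,\Gamma_2(\xi,\kappa)\big).
\end{align*}
By uniform continuity on a compact set, there is a fixed $c_1\in(0,c_0/4]$ such that $\|\kappa-t\|<c_1$ implies $\|\Gamma_2(\xi,\kappa)-\zeta\|\le c_0/2$. If $\|F(X)\|<c_1$, it follows that $\|\kappa\|<c_0$ and $\|\zeta\|<c_0$. Then $X$ lies in the sink cube.

Fix $\Lambda>8$ such that $\Lambda\|Wy\|>2$ whenever $\|y\|\ge c_1$. Suppose that
\begin{align}\label{eq:fp}
\|z-\Lambda WF(X)\|\le1,\qquad X=X(z).
\end{align}
If $X$ were a boundary point, then $F(X)=G(X)-(t,0)$. Lemma \ref{lem:field}(c) would give an index with $X_i=0$ and $z_i\ge\Lambda/4-1>1$, or with $X_i>0$ and $z_i\le1-\Lambda/4<0$. Both are impossible. So $X$ is interior, and $z\in[0,1]^D$. Then $\Lambda\|WF(X)\|\le2$, and $X$ lies in the sink cube.

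\emph{Step 5: the scores.} Finite sums of terms $v\,\sigma(\text{affine function})$ approximate any continuous map uniformly on a compact set \cite{cybenko}. Fix such a sum within $1/2$ of $\Lambda W\Phi$ on the product of simplices that contains all values of $\xi$. The term $-\Lambda W(t,0)$ is exactly a sum of $6d$ terms $v\,\sigma(X^2_i-T(X^1_i))$. Together these terms define $v_k$ and $H_k$. Each $H_k$ is a sum of functions of single blocks. The hypothesis of (a) implies \eqref{eq:fp}, which proves (a).

Each $H_{k,j}$ is a multilinear interpolation of values on the integer grid, evaluated at $X^j(z)$. These values are at most $CL$ in size, and neighboring values differ by at most $C$. Since $X_i(z)$ is locally constant when $Lz_i$ is near an integer, the composition is smooth and satisfies (b). The terms coming from $t$ do not depend on $\phi$. The others are fixed affine functions of $\xi^j$, which involves at most $2^d$ types. Lemma \ref{lem:layout}(b) now gives (c).
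\end{proof}

\subsection{Every Approximate MFE Reveals the Sink}\label{sec:game}
\begin{lem}\label{lem:game}
There are a fixed $S_0$ and constants $c_2,c_3>0$ such that the following holds with $\eta=c_2L^{-\beta}$. Each admissible flow $\phi$ has a $(\beta,\lambda)$-smooth game with $S_0$ states, in which only $p$ depends on $\phi$. A sample can be simulated by at most one $\eta$-query. A rule that does not depend on $\phi$ recovers the sink from any $c_3\eta$-MFE.
\end{lem}
\begin{proof}
An \emph{itinerary} is a sequence $(a_1,\dots,a_\tau)$ of actions. Identify it with $(e_{a_1},\dots,e_{a_\tau})\in\R^D$, where $e_0=0$. The differences of two itineraries with distinct first actions form a symmetric set that spans $\R^D$. Each $v_k$ is therefore a nonnegative combination of such differences. After splitting terms in Lemma \ref{lem:scores}, we may assume that $v_k=w_k(A_k^+-A_k^-)$, where $w_k>0$ and the itineraries $A_k^\pm$ begin with distinct actions. Let $\bar w=\sum_kw_k$. For a sequence $\alpha\in\Delta^\tau$, put
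\begin{align*}
z=2\bar w\alpha-\sum_kw_k(A_k^++A_k^-).
\end{align*}
The block $z^j$ is a fixed affine function of $\alpha_j$.

Fix an integer $J\ge10\sum_k\|v_k\|$ and thresholds $\theta_i=-1+(2i-1)/J$, for $1\le i\le J$. The game has one initial state for each pair $(k,i)$, with mass $w_k/(J\bar w)$. An agent there chooses between the first actions of $A_k^+$ and $A_k^-$. At each later step, its only feasible action is the next action of the chosen itinerary. Every transition tosses a coin. The new state records $(k,i)$, the choice, the step, and this coin, and the reward is the value of the coin. The final states are absorbing. The number of states is fixed.

At step $j$, the coin has bias $1/2$ on the itinerary $A_k^-$. On $A_k^+$ it has bias
\begin{align*}
\tfrac12+\eta\gamma^{\tau-j}\big(H_{k,j}(z^j)-\theta_i/\tau\big).
\end{align*}
By Lemma \ref{lem:scores}(b), this is within $Cc_2L^{1-\beta}\le Cc_2$ of $1/2$, and its derivatives of order $h$ are bounded by $Cc_2L^{h-\beta}$ for $1\le h\le\lceil\beta\rceil$. If $\beta$ is not an integer and $h=\lfloor\beta\rfloor$, a derivative of order $h$ changes over a distance $y$ by at most
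\begin{align*}
Cc_2L^{h-\beta}\min(1,Ly)\le Cc_2y^{\beta-h}.
\end{align*}
So for small $c_2$, the biases lie in $[1/4,3/4]$ and the game is $(\beta,\lambda)$-smooth. By Lemma \ref{lem:scores}(c), each coin is an $\eta$-query.

Let $\pi_{k,i}$ be the probability that a strategy $\pi$ chooses $A_k^+$ in state $(k,i)$. The point $z$ corresponding to $\alpha^\pi$ is
\begin{align*}
z=\sum_kv_ky_k,\qquad y_k=\frac1J\sum_{i=1}^J(2\pi_{k,i}-1).
\end{align*}
It can be computed from $\pi$ without knowing $\phi$. In state $(k,i)$, the value of $A_k^+$ minus the value of $A_k^-$ is $\eta\gamma^{\tau-1}(H_k(z)-\theta_i)$.

Let $c_3=\gamma^{\tau-1}\min_kw_k/(J^3\bar w)$, and suppose that $\Gap(\pi)\le c_3\eta$. For each $k$, all but at most one $i$ satisfy $|H_k(z)-\theta_i|\ge1/J$. In each such state, $\pi$ makes the worse choice with probability at most $1/J$. Thus $y_k$ is within $4/J$ of $J^{-1}\sum_i\operatorname{sign}(H_k(z)-\theta_i)$, which is within $1/J$ of $\sigma(H_k(z))$. Consequently,
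\begin{align*}
\Big\|z-\sum_kv_k\sigma(H_k(z))\Big\|\le\frac5J\sum_k\|v_k\|\le\frac12.
\end{align*}
By Lemma \ref{lem:scores}(a), $X(z)$ lies in the sink cube. By Lemma \ref{lem:layout}(a), this identifies the sink.
\end{proof}

To finish the proof of Theorem \ref{thm}, take the largest $\ell$ for which $c_3\eta\ge\epsilon$. Since $L=200d\ell2^\ell+1$, we have $L=\Theta(\epsilon^{-1/\beta})$, $\eta=\Theta(\epsilon)$, $\ell=\Theta(\log(1/\epsilon))$, and $m=\Theta(L/\ell)$. Draw $\phi$ from the prior of Lemma \ref{lem:flow} and form the game of Lemma \ref{lem:game}. A learner that outputs an $\epsilon$-MFE with probability at least $2/3$ also names the sink with probability at least $2/3$. Its number of samples must therefore exceed
\begin{align*}
\frac{c\,m^d}{\ell\eta^2}\ge\frac{c\,\epsilon^{-(2+d/\beta)}}{\log^{d+1}(1/\epsilon)}.
\end{align*}
This proves the theorem.

\section{Conclusion}
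We studied the number of samples needed to learn a mean-field equilibrium of an episodic action coupled game. With three steps, or with two steps and three actions, estimating the whole kernel is optimal up to logarithmic factors. This holds even though the movement of the population in our games is known, and only the probabilities of the rewards must be learned. A polynomially faster guarantee, for posterior sampling or for any other method, requires an assumption beyond finite smoothness and weak coupling.

The two bounds differ by a factor of $\log^{d+2}(1/\epsilon)$, and our proof does not give an explicit value of $S_0$. Among games with more than one step, the theorem leaves out only those with two steps and two actions. Finding their sample complexity remains open.

\end{document}
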